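# One Acquisition Weighted Batch Is Nearly Bayes-Optimal for Gaussian-Type Kernels on Any Finite Space, from Quasi-Polynomial Budgets On

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best expected value that $n$ adaptive evaluations can find in a sample from a Gaussian process. We first take the Gaussian kernel on an arbitrary finite set $\mathcal X\subset\mathbb R^m$. This covers the position and Mallows kernels on permutations, at every length scale and under any constraints. When $\log n\ge C\log^4\max\{m,\log|\mathcal X|,4\}$, we characterize the optimal value, up to a factor $1\pm\epsilon$ in the value and in $\log n$ and an additive $\epsilon$. It is the largest Gaussian width of a subset whose information gain at time $n$ is at most $n/10$. Moreover, a single batch of $n^{1+\epsilon}$ noisy evaluations, chosen by an acquisition weighted determinantal rule, attains it to the same accuracy. We then take the position kernel on $S_N$ with a fixed parameter $\tau$. For $\log N\ll\log n\ll N$ the optimal value is asymptotically $\sqrt{2\log n/(1-e^{-4\tau})}$. One weighted batch attains this as the weight ratio grows, whereas the unweighted rule with $n^{o(1)}$ rounds attains at most $(1+o(1))\sqrt{2\log n}$.

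## 1 Introduction

Routing, scheduling and placement problems ask for a good permutation, and a single evaluation may require a long simulation. Batch Bayesian optimization (BO) runs many evaluations at once. For permutations, Oh, Bondesan, Gavves and Welling [1] proposed LAW, which selects a batch by a determinantal point process (DPP) whose kernel is weighted by acquisition values. They paired it with the position kernel and proved that its simple regret vanishes.

That analysis leaves two questions open. First, it uses the information gain of the whole space, which can stay linear for all budgets of interest. It does not say what $n$ evaluations can achieve before then, or how much is lost by making them in parallel. Second, its bound is best for a constant weight, although weighting helps in experiments. The authors list the lack of a bound that detects the weakness of pure diversity among their limitations.

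We answer both questions for budgets that are large but may be far smaller than the search space.

- **Any finite space.** For Gaussian-type kernels and at least quasi-polynomial budgets, no sequential policy does substantially better than fixing one region in advance and learning it with one slightly larger LAW batch. The optimal value is given by a formula in the information gain of subsets (Theorem 3.3). No symmetry, product structure or condition on the length scale is assumed.
- **Permutations.** For the position kernel with fixed $\tau$ and $\log N\ll\log n\ll N$, a budget of $n$ is worth $n^{1/(1-e^{-4\tau})+o(1)}$ independent draws (Theorem 3.6).
- **Weights are needed.** In the same regime, the unweighted rule with $n^{o(1)}$ rounds gains nothing over $n$ independent draws to first order (Theorem 3.8).

The main tool is a blow-up lemma. Under the same budget condition, if an $n$-dimensional subspace captures a polynomially small part of some feature vectors, then a subspace of dimension $n^{1+\epsilon}$ captures all of them almost completely.

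## 2 Preliminaries

Logarithms are natural, $[N]=\{1,\dots,N\}$, and $a\ll b$ means $a/b\to0$. Budgets such as $n^{1+\epsilon}$ are rounded up.

### 2.1 Batch Bayesian Optimization

Let $\mathcal X\subset\mathbb R^m$ be finite, and let $f\sim\mathcal{GP}(0,K)$ with
$$K(x,y)=\exp(-\|x-y\|^2/2),\qquad D=\max\{m,\log|\mathcal X|,4\}.$$
Length scales are absorbed into $\mathcal X$. We maximize $f$, which by symmetry is equivalent to minimizing it.

A policy makes $n$ evaluations, each chosen using the earlier outcomes and private randomness, and then recommends some $\hat x\in\mathcal X$. Its *value* is $\mathbb Ef(\hat x)$. We write $V(n)$ for the supremum of the value over all policies with noiseless evaluations. Since noise and batching can be simulated, $V(n)$ bounds noisy and batch policies too. The optimal Bayesian simple regret is $\mathbb E\max_{\mathcal X}f-V(n)$.

The position kernel on $S_N$ is
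$$K(\pi,\pi')=e^{-\tau d(\pi,\pi')},\qquad d(\pi,\pi')=\sum_i|\pi^{-1}(i)-\pi'^{-1}(i)|.$$
Put $z_{ik}(\pi)=\mathbf 1[\pi^{-1}(i)\le k]$ for $i\in[N]$ and $k\in[N-1]$. Then $d$ is the Hamming distance between these bit vectors. Hence $\pi\mapsto\sqrt{2\tau}\,z(\pi)$ turns the position kernel into the Gaussian kernel, with $m=N(N-1)$. The Mallows kernel and exponentiated Hamming kernels embed in the same way.

### 2.2 Acquisition Weighted Determinantal Point Processes

Given an acquisition function $a$ and a positive, bounded, nondecreasing weight function $w$, LAW [1] greedily maximizes the determinant of the kernel $w(a(x))K(x,y)w(a(y))$. Its $b$-th point is
$$x_b\in\operatorname*{argmax}_{x\in\mathcal X}\ w(a(x))\,\sigma_{b-1}(x).$$
Here $\sigma_{b-1}^2$ is the posterior variance given the points selected so far, under Gaussian noise of variance $\sigma^2>0$.

## 3 Method

### 3.1 Batch Acquisition using LAW

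A weight with two values is enough for our purposes. For $A\subseteq\mathcal X$, the policy $\mathrm{LAW}(A)$ uses weight $w_+$ on $A$ and $w_-<w_+$ elsewhere. It selects one batch of $B$ points, evaluates them with noise, and recommends the maximizer of the posterior mean.

**Definition 3.1.** For nonempty $A\subseteq\mathcal X$, the Gaussian width and the maximum information gain are
$$\omega(A)=\mathbb E\max_{x\in A}f(x),\qquad \gamma_n(A;\sigma)=\max_{x_1,\dots,x_n\in A}\tfrac12\log\det\big(I+\sigma^{-2}[K(x_i,x_j)]\big),$$
where repeated points are allowed. The *learnable width* is
$$\omega^*(n)=\max\{\omega(A):\ \gamma_n(A;1)\le n/10\}.$$

**Lemma 3.2.** The value of $\mathrm{LAW}(A)$ is at least $\omega(A)-s\sqrt{2\log|A|}$, where
$$s^2=\max\big\{(w_-/w_+)^2,\ \sigma^2(e^{2\gamma_B(A;\sigma)/B}-1)\big\}.$$

*Proof.* See Supp. B.1.

### 3.2 Regret Analysis

**Theorem 3.3.** For every $\epsilon\in(0,1)$ and $\sigma>0$ there is $C=C(\epsilon,\sigma)$ such that the following holds for every $m$, every finite $\mathcal X\subset\mathbb R^m$ and every $n$ with $\log n\ge C\log^4D$.

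(a) $V(n)\le(1+\epsilon)\,\omega^*(n^{1+\epsilon})$.

(b) If $A$ attains $\omega^*(n)$ and $w_+/w_-\ge\sqrt{2D}/\epsilon$, then $\mathrm{LAW}(A)$ with $B=n^{1+\epsilon}$ has value at least $\omega^*(n)-\epsilon$.

(c) For a suitable $A$ and weight ratio, chosen before any evaluation, $\mathrm{LAW}(A)$ with $B=n^{1+\epsilon}$ has value at least $(1-\epsilon)V(n)-\epsilon$.

*Proof.* See Supp. B.2 and B.3.

**Remark 3.4.** Information gain is normally used to guarantee performance. Part (a) shows that, applied to subsets, it also limits every policy. On $S_N$, or on any subset of it, the hypothesis reads $\log n\ge C\log^4N$, uniformly in $\tau$.

**Remark 3.5.** Part (c) fails for general covariances. Take the nodes of a binary tree of depth $d$, with independent $\mathcal N(0,1/d)$ increments on the edges. Greedy descent reaches the value $\sqrt{d/\pi}$ with $2d$ noiseless evaluations. After one batch of size $B$, the posterior mean is maximized at one of at most $Bd+1$ ancestors of evaluated nodes, so the value is at most $\sqrt{2\log(Bd+1)}$.

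### 3.3 Position Kernel

For the position kernel we compute the optimal value, and we reach smaller budgets. Put
$$p=1-e^{-4\tau},\qquad A_j=\{\pi:d(\pi,\mathrm{id})\le2j\}.$$
After one positive observation at the identity, the posterior mean is a positive multiple of $K(\cdot,\mathrm{id})$. The weight of $\mathrm{LAW}(A_j)$ is therefore a step function of this acquisition function.

**Theorem 3.6.** Consider the position kernel on $S_N$.

(a) There is an absolute constant $C$ such that $V(n)\le C\sqrt{(\log(nN)+\tau)/p}$ for all $N\ge3$, $\tau>0$ and $n\ge1$.

(b) Fix $\tau,\sigma>0$ and let $\log N\ll\log n\ll N$. Then
$$V(n)=(1+o(1))\sqrt{\frac{2\log n}{1-e^{-4\tau}}}.$$
For a suitable $j$, the value of $\mathrm{LAW}(A_j)$ with $B=n$ is at least $(1-w_-/w_+-o(1))V(n)$.

(c) Fix $\tau>0$ and let $N\to\infty$, $\log n\gg N$ and $n\le N!$. Then $V(n)=(1+o(1))\sqrt{2\log n}$.

*Proof.* See Supp. C.

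The exponent $4\tau$ comes from the following inequality, in which $H$ is Shannon entropy. Shearer's lemma would give only the factor one.

**Theorem 3.7.** Every random permutation $\pi\in S_N$ satisfies
$$\sum_{i,k}H(z_{ik}(\pi))\ge2H(\pi).$$

*Proof.* See Supp. C.1.

We next consider LAW with a constant weight, called DPP-MAX in [1]. It runs $T$ rounds of $B$ evaluations. The first point of each round is chosen by any rule, and the other points maximize the posterior variance.

**Theorem 3.8.** Consider the position kernel with fixed $\tau,\sigma>0$. Let $n=TB$ and $\log(TN)\ll\log n\ll N$. Whatever its acquisition function and final recommendation, LAW with a constant weight has value at most $(1+o(1))\sqrt{2\log n}$.

*Proof.* See Supp. D.

**Remark 3.9.** In this regime any fixed ratio $w_+/w_->1/(1-\sqrt p)$ beats the constant weight to first order. The guarantee improves with the ratio, while the bound in [1] deteriorates with it. Also, for fixed $\tau$, Theorem 3.6(a) and (c) show that reaching a fixed fraction $\alpha\in(0,1)$ of $\mathbb E\max f$ takes $(N!)^{\alpha^2+o(1)}$ evaluations.

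## 4 Related work

Regret bounds through information gain go back to [2]. They were extended to batches in [3, 4] and to DPP batches in [1, 5, 6], and were recently improved in [7]. On permutations, [8] analyzes Thompson sampling with the finite-rank Kendall kernel. These results are upper bounds on regret, and they depend on the information gain of the entire domain.

For functions of bounded RKHS norm, $O(\log\log n)$ batches suffice for near-optimal cumulative regret [9]. Ma and Scarlett [10] prove a general minimax lower bound in terms of information gain. Our bounds concern a typical draw from the prior, and they apply long before the domain has been learned.

The closest work is by Wüthrich, Schölkopf and Krause [11], who study Bayesian simple regret when $n$ is much smaller than $|\mathcal X|$. They obtain a fraction of about $\sqrt{\log n/\log|\mathcal X|}$ of the maximum under every centered Gaussian prior, and show that this is tight for independent values. They leave open what particular covariances permit. Theorems 3.3 and 3.6 answer this for the kernels and budgets stated. Restricting the search to a region is common in practice [12], and nearly linear information gain has been used to diagnose failures of BO [13].

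Several proof ideas have precedents. Lemma A.3 is in the spirit of the blowing-up lemma [14]. Recovering a ground state with a Chebyshev filter is known in many-body physics [15]. Our covers use region growing [16]. Lemma C.1 resembles Samorodnitsky's comparison of noise with erasures [17], and we claim no priority for it. The moving exponent in Lemma C.2 is Gross's device [18].

## 5 Conclusion

For Gaussian-type kernels on a finite space, and from quasi-polynomial budgets on, BO essentially reduces to choosing the widest region that the budget can learn. One acquisition weighted batch learns that region. For the position kernel with fixed $\tau$ and $\log N\ll\log n\ll N$, a ball is asymptotically optimal, and the weight accounts for the whole first-order gain over independent draws.

### 5.1 Limitations

Theorem 3.3 needs quasi-polynomial budgets, and its constant grows quickly as $\epsilon\to0$. We do not know whether part (c) holds at polynomial budgets. We count only evaluations, and give no efficient method for finding the region or maximizing the weighted variance. Our weights are not those of LAW-EI or LAW-EST, and we report no experiments.

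# Supplementary Material

Let $\varphi_x$ be unit feature vectors with $\langle\varphi_x,\varphi_y\rangle=K(x,y)$, and let $P_W$ denote the orthogonal projection onto $W$.

Write $f(x)=\langle g,\varphi_x\rangle$ with $g$ standard Gaussian. The $t$-th observation is $\langle g,\varphi_{x_t}+\sigma e'_t\rangle$, where the $e'_t$ are additional orthonormal directions and $\sigma=0$ in the noiseless case. Gram–Schmidt applied to these vectors gives predictable vectors $u_t$ that are orthonormal or zero. The posterior mean is
$$\mu_t(x)=\sum_{s\le t}g_s\langle u_s,\varphi_x\rangle,$$
where $g_s$ is standard normal given the past. Every policy has value at most $\mathbb E\max_x\mu_n(x)$.

We use three standard facts; see [19].

- **(G1)** Let $Y_i=\sum_tc_{it}g_t$ for $i\in[M]$, with predictable coefficients and $\sum_tc_{it}^2\le v$. Then $\mathbb E\max_iY_i\le\sqrt{2v\log M}$, by the exponential supermartingale.
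- **(G2)** The maximum of a centered Gaussian vector with variances at most one has variance at most one. It exceeds its mean by $s\ge0$ with probability at most $e^{-s^2/2}$.
- **(G3)** (Sudakov–Fernique.) Among centered Gaussian vectors, larger increment variances give a larger expected maximum. In particular, $M$ standard normals with correlations at most $\rho$ have expected maximum at least $(1-o(1))\sqrt{2(1-\rho)\log M}$ as $M\to\infty$.

## A The Blow-up Lemma

We use the Fock space [20], with orthonormal basis $e_\alpha$ for $\alpha\in\mathbb N_0^m$. Put
$$\varphi_x=e^{-\|x\|^2/2}\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}e_\alpha,\qquad a_ie_\alpha=\sqrt{\alpha_i}\,e_{\alpha-1_i}.$$
Then $a_i\varphi_x=x_i\varphi_x$ and $[a_i,a_j^*]=\delta_{ij}$, and $\sum_ia_i^*a_i$ multiplies $e_\alpha$ by its degree $|\alpha|$. The translation $\mathsf T_c:\varphi_x\mapsto\varphi_{x+c}$ extends to an orthogonal map, and $a_i\mathsf T_c=\mathsf T_c(a_i+c_i)$. Since $\mathsf T_xe_0=\varphi_x$, every $h$ of finite degree satisfies
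$$\sum_i\|(a_i-x_i)h\|^2=\sum_\alpha|\alpha|\,\langle\mathsf T_{-x}h,e_\alpha\rangle^2\ge\|h\|^2-\langle h,\varphi_x\rangle^2.\tag{1}$$

For a positive integer $\Lambda$, let $\Pi$ project onto degrees at most $\Lambda$, and put $\Pi_c=\mathsf T_c\Pi\mathsf T_{-c}$. The squared norms of the homogeneous parts of $\varphi_x$ form the Poisson law with mean $\|x\|^2$. By Chernoff's bound,
$$\Pr(\mathrm{Poi}(\|x\|^2)\ge\Lambda)\le e^{-\Lambda/2}\quad\text{whenever }\|x\|^2\le\Lambda/8.\tag{2}$$

**Lemma A.1.** If $\|c-c'\|\ge5\sqrt\Lambda$, then $\|\Pi_c\Pi_{c'}\|\le e^{-\Lambda}$.

*Proof.* Translate so that $c'=0$, and put $S=\sum_ic_ia_i/\|c\|$. On vectors of degree at most $d$, the operators $S$ and $S^*$ have norms at most $\sqrt d$ and $\sqrt{d+1}$.

The range of $\Pi_c$ is invariant under $S$, and on it $\|S-\|c\|I\|\le\sqrt\Lambda$. So $S$ is invertible there, with inverse of norm at most $1/(4\sqrt\Lambda)$. For unit vectors $h\in\operatorname{Ran}\Pi$ and $h'\in\operatorname{Ran}\Pi_c$,
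$$|\langle h,h'\rangle|=|\langle(S^*)^\Lambda h,S^{-\Lambda}h'\rangle|\le(2\Lambda)^{\Lambda/2}(4\sqrt\Lambda)^{-\Lambda}\le e^{-\Lambda}.\qquad\square$$

**Lemma A.2.** Let $\delta\le1/4$, $e^{-\Lambda/8}\le\delta/4$ and $\ell=\lceil\sqrt\Lambda\log_2(16/\delta^2)\rceil$. For every subspace $W\subseteq\operatorname{Ran}\Pi$ there is a subspace $W'$ with $\dim W'\le(m+1)^{2\ell}\dim W$ such that
$$\|x\|^2\le\Lambda/8\ \text{ and }\ \|P_W\varphi_x\|\ge\delta/2\quad\Longrightarrow\quad\operatorname{dist}(\varphi_x,W')\le\delta.$$

*Proof.* Let $H_x$ be the symmetric operator on $\operatorname{Ran}\Pi$ whose quadratic form is the left side of (1). It is a polynomial of degree two in $x$. Let $\chi$ be the Chebyshev polynomial of degree $\ell$, composed with the map $t\mapsto(2\Lambda+1-2t)/(2\Lambda-1)$. Define
$$W'=\operatorname{span}\{\chi(H_x)h:\ x\in\mathbb R^m,\ h\in W\}.$$
As a polynomial in $x$, $\chi(H_x)$ has at most $(m+1)^{2\ell}$ monomials. This gives the dimension bound.

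Fix $x$ as in the statement. We have $0\preceq H_x\preceq(\sqrt\Lambda+\|x\|)^2\preceq2\Lambda$. By (1) and the min–max principle, all eigenvalues except the lowest are at least one. Let $\lambda_0$ be the lowest eigenvalue, with unit eigenvector $v$.

The vector $(a_i-x_i)\Pi\varphi_x$ equals $-x_i$ times the part of $\varphi_x$ of degree $\Lambda$. So (2) gives
$$\langle\Pi\varphi_x,H_x\Pi\varphi_x\rangle\le(\Lambda/8)e^{-\Lambda/2}.$$
It follows that $\lambda_0\le1/2$ and
$$\|\varphi_x-\langle\varphi_x,v\rangle v\|^2\le(1+\Lambda/8)e^{-\Lambda/2}\le(\delta/4)^2.$$

Take a unit vector $h\in W$ with $\langle h,\varphi_x\rangle\ge\delta/2$. Then $|\langle h,v\rangle|\ge\delta/4$. We have $|\chi|\le1$ on $[1,2\Lambda]$, whereas
$$\chi(\lambda_0)\ge\tfrac12(1+\Lambda^{-1/2})^\ell\ge8/\delta^2.$$
Thus $\chi(H_x)h$ is a multiple of $v$ of length at least $2/\delta$, plus a vector of length at most one. Hence $\operatorname{dist}(v,W')\le\delta/2$, and the claim follows. $\square$

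**Lemma A.3 (Blow-up).** For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $0<\delta\le\min\{1/m,1/4\}$ and $\log n\ge C_\eta\log^4(1/\delta)$. For every subspace $W$ with $\dim W\le n$ there is a subspace $W^+$ with $\dim W^+\le n^{1+\eta}$ such that, for all $x\in\mathbb R^m$,
$$\|P_W\varphi_x\|\ge\delta\quad\Longrightarrow\quad\operatorname{dist}(\varphi_x,W^+)\le\delta.$$

*Proof.* Let $A$ be the set of $x$ satisfying the hypothesis. Put $M=\lceil2n/\delta^2\rceil$ and $R^2=\lceil2\log M\rceil$.

*Step 1: few centers.* Suppose $A$ contains $M+1$ points at mutual distances greater than $R$. Their Gram matrix has norm at most two, so
$$(M+1)\delta^2\le\sum\|P_W\varphi_x\|^2\le2n,$$
a contradiction. Hence there is a set $\mathcal C$ of at most $M$ centers whose closed $R$-balls cover $A$.

*Step 2: little overlap.* Put $J=\lceil2/\eta\rceil$, $R_j=100^jR$ and $\Lambda_j=72R_j^2$. Let $\#(c,r)$ be the number of centers within distance $r$ of $c$. Since $1\le\#(c,r)\le M$, each center $c$ can be assigned an index $0\le j<J$ with
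$$\#(c,R_{j+1})\le M^{\eta/2}\,\#(c,R_j).$$
Among the centers of index $j$, choose a maximal subset $\mathcal C_j$ with mutual distances greater than $2R_j$. Every $x\in A$ then lies within $3R_j=\sqrt{\Lambda_j/8}$ of some $c\in\mathcal C_j$, for some $j$.

At most $M^{\eta/2}$ members of $\mathcal C_j$ lie within $43R_j$ of a given member. Indeed, their $R_j$-balls are disjoint and lie in the $R_{j+1}$-ball around any one of them. The claim follows by applying the last display to the one with the smallest $\#(\cdot,R_j)$.

For $c\in\mathcal C_j$, define $\Pi_c$ with $\Lambda=\Lambda_j$. Since $43R_j\ge5\sqrt{\Lambda_j}$, Lemma A.1 and the Schur test for the block matrix $[\Pi_c\Pi_{c'}]$ give
$$\Big\|\sum_{c\in\mathcal C_j}\Pi_c\Big\|\le M^{\eta/2}+Me^{-\Lambda_j}\le2M^{\eta/2}.$$

*Step 3: local subspaces.* Let $W_c$ be spanned by the eigenvectors of $\Pi_cP_W\Pi_c$ with eigenvalue at least $\delta^2/16$. Then
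$$\sum_{c\in\mathcal C_j}\dim W_c\le16\delta^{-2}\operatorname{tr}\Big(P_W\sum_{c\in\mathcal C_j}\Pi_c\Big)\le16M^{1+\eta/2}.$$
Note that $e^{-\Lambda_j/8}\le M^{-18}\le\delta/4$. If $x\in A$ lies within $3R_j$ of $c$, then (2) gives $\|P_W\Pi_c\varphi_x\|\ge3\delta/4$. Therefore
$$\|P_{W_c}\varphi_x\|^2\ge9\delta^2/16-\delta^2/16\ge\delta^2/4.$$

*Step 4: filtering.* Apply Lemma A.2, translated to $c$, to each $W_c$. Let $W^+$ be the sum of the resulting subspaces. It has the required approximation property, and
$$\log\dim W^+\le(1+\eta/2)\log M+O_\eta\big(\sqrt{\log M}\,\log(1/\delta)\log(m+1)\big).$$
Since $m\le1/\delta$, this is at most $(1+\eta)\log n$ when $C_\eta$ is large enough. $\square$

## B Regret Analysis

### B.1 One weighted batch

*Proof of Lemma 3.2.* We first show that $\sigma_B(x)\le s$ on $A$. Recall that posterior variances decrease as points are added.

If some $x_b$ lies outside $A$, then $w_+\sigma_{b-1}(x)\le w_-$ for all $x\in A$, and we are done. Otherwise each $x_b$ maximizes $\sigma_{b-1}$ on $A$. Then, for every $x\in A$, the chain rule for determinants gives
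$$B\log(1+\sigma^{-2}\sigma_B^2(x))\le\sum_b\log(1+\sigma^{-2}\sigma_{b-1}^2(x_b))\le2\gamma_B(A;\sigma).\tag{3}$$

The batch is deterministic, so $f-\mu_B$ is a centered Gaussian vector with variances $\sigma_B^2$. By (G1),
$$\mathbb E\max_A\mu_B\ge\omega(A)-\mathbb E\max_A(f-\mu_B)\ge\omega(A)-s\sqrt{2\log|A|}.\qquad\square$$

**Lemma B.1.** If every $\varphi_x$ with $x\in A$ lies within $\delta$ of one subspace of dimension $d$, then
$$2\gamma_n(A;\sigma)\le d\log(1+n/\sigma^2)+n\delta^2/\sigma^2.$$

*Proof.* Consider the Gram matrix of $n$ points of $A$. Its $d$ largest eigenvalues are at most $n$ each. By Ky Fan's principle, the remaining ones sum to at most $n\delta^2$. $\square$

### B.2 Proof of Theorem 3.3(b)

Let $A$ attain $\omega^*(n)$. Run $n$ steps of maximum-variance selection on $A$ with unit noise. By (3), the remaining variance on $A$ is at most $e^{1/5}-1<1/4$. Removing the noise only lowers it. So the span $W$ of the selected feature vectors satisfies $\|P_W\varphi_x\|^2\ge3/4$ on $A$.

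Apply Lemma A.3 with $\eta=\epsilon/2$ and $\delta=\min\{\sigma/2,\epsilon/(3D)\}$. For $B=n^{1+\epsilon}$ and large $C$, Lemma B.1 gives
$$2\gamma_B(A;\sigma)/B\le n^{-\epsilon/2}\log(1+B/\sigma^2)+\delta^2/\sigma^2\le2\delta^2/\sigma^2\le1/2.$$
Hence $s\le\max\{w_-/w_+,2\delta\}\le\epsilon/\sqrt{2D}$ in Lemma 3.2. Since $\log|A|\le D$, the claim follows. $\square$

### B.3 Proof of Theorem 3.3(a) and (c)

We partition the space into cells with well separated cores. We then show that a policy knows almost nothing about a cell until it opens it, and that the opened cells form a learnable set.

Write $n_1=n^{1+\epsilon}$ and $\omega^*=\omega^*(n_1)$, and put
$$\eta=\epsilon^2/72,\qquad r_0=\sqrt{2\log(1/\eta)},\qquad r_1=\lceil1/\eta\rceil r_0,\qquad\delta=\min\{1/D,\tfrac12e^{-2r_1^2}\}.$$

*Step 1: neighborhoods of partly explained points are learnable.* For a subspace $W$, let $\hat A(W)$ consist of the $x\in\mathcal X$ that lie within $2r_1$ of some $y$ with $\|P_W\varphi_y\|\ge\delta$. We claim that, whenever $\hat A(W)$ is nonempty,
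$$\dim W\le n+1\quad\Longrightarrow\quad\omega(\hat A(W))\le\omega^*.\tag{4}$$
Let $W^+$ be given by Lemma A.3 with parameter $\epsilon/8$. For such $x$ and $y$,
$$\|P_{W^+}\varphi_x\|\ge\langle\varphi_x,P_{W^+}\varphi_y\rangle\ge e^{-2r_1^2}-\delta\ge\delta.$$
A second application of Lemma A.3 places the features of all of $\hat A(W)$ within $\delta\le1/4$ of a subspace of dimension at most $n^{1+\epsilon/2}$. For large $C$, Lemma B.1 then gives $\gamma_{n_1}(\hat A(W);1)\le n_1/10$. This proves (4).

If $n$ unit balls centered in $\mathcal X$ cover $\mathcal X$, then (4) gives $\omega^*=\omega(\mathcal X)\ge V(n)$, and we are done. Otherwise $\mathcal X$ contains $n$ points at mutual distances greater than one. Then (4) and (G3) give $\omega^*\ge c\sqrt{\log n}$ for an absolute $c>0$. So we may assume that $\omega^*$ exceeds any given constant depending on $\epsilon$.

*Step 2: cells and cores.* Put
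$$U=(1+\epsilon/2)\omega^*,\qquad q(A)=\mathbb E\big(\max_Af-U\big)_+.$$
Let $A$ be a nonempty subset of an $r_1$-ball centered in $\mathcal X$. Then $e^{-U^2}\le q(A)\le1$. The lower bound comes from a single point, because $U$ is large. The upper bound follows from $\omega(A)\le\omega^*$ and (G2).

Pick a point not yet assigned to a cell, and let $\mathbb B_j$ be the set of unassigned points within distance $jr_0$ of it. By the two bounds on $q$, some $0\le j<\lceil1/\eta\rceil$ satisfies $q(\mathbb B_{j+1})\le e^{\eta U^2}q(\mathbb B_j)$. Declare $Q=\mathbb B_{j+1}$ a cell with core $Q^\circ=\mathbb B_j$, and repeat.

The cells partition $\mathcal X$ and have diameter at most $2r_1$. Distinct cores are more than $r_0$ apart, and
$$q(Q)\le e^{\eta U^2}q(Q^\circ).\tag{5}$$

*Step 3: opening cells.* Fix a noiseless policy, and regard its recommendation as $x_{n+1}$. Let $W_t=\operatorname{span}\{\varphi_{x_1},\dots,\varphi_{x_t}\}$. A cell $Q$ *opens* at the first time $t_Q\le n+1$ at which $\max_{x\in Q}\|P_{W_t}\varphi_x\|\ge\delta$. If this never happens, put $t_Q=\infty$. The event $t_Q=t$ is known before the $t$-th outcome is observed. The cell containing $\hat x$ always opens.

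For $x\in Q$ define
$$Y(x)=\sum_{t\le n}g_t\langle u_t,\varphi_x\rangle\mathbf 1[t<t_Q].$$
The coefficients are predictable, and their squares sum to at most $\delta^2$. By (G1), $\mathbb E\max_xY(x)\le\delta\sqrt{2\log|\mathcal X|}\le1$. On every outcome,
$$f(\hat x)\le\max_xY(x)+U+\sum_{Q\text{ opens}}\Big(\max_Q(f-\mu_{t_Q-1})-U\Big)_+.$$

Condition on the history at which $x_t$ is chosen. Then $f-\mu_{t-1}$ is centered Gaussian with covariance at most $K$ in the semidefinite order. Adding an independent centered Gaussian vector restores the law of $f$. By Jensen's inequality, the term of a cell that opens at time $t$ therefore has conditional expectation at most $q(Q)$. With (5), we obtain
$$\mathbb Ef(\hat x)\le1+U+e^{\eta U^2}\,\mathbb E\sum_{Q\text{ opens}}q(Q^\circ).\tag{6}$$

*Step 4: the opened cores.* Fix any family of cells that can occur as the opened family. Its union lies in $\hat A(W_{n+1})$, so by (4) its width is at most $\omega^*$.

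Let $f_Q$ be independent copies of $f$, and put $Z_Q=\max_{Q^\circ}f_Q$ and $Z=\max_QZ_Q$. Correlations of $f$ between distinct cores are at most $\eta$. So, on the union of the cores, the increments of $f$ dominate those of the process that equals $\sqrt{1-\eta}\,f_Q$ on $Q^\circ$. By (G3),
$$\mathbb EZ\le\omega^*/\sqrt{1-\eta}\le(1+\epsilon/4)\omega^*.$$
Thus $\Delta=U-\mathbb EZ$ satisfies $\Delta\ge\epsilon U/6\ge2$. For $s\ge U$, independence and (G2) give
$$\sum_Q\Pr(Z_Q>s)\le-\log\Pr(Z\le s)\le2e^{-(s-\mathbb EZ)^2/2}.$$
Integrating over $s\ge U$ yields
$$\sum_Qq(Q^\circ)\le e^{-\Delta^2/2}\le e^{-\eta U^2}.$$
Now (6) gives $V(n)\le U+2\le(1+\epsilon)\omega^*$, which is (a).

For (c), apply (a) with $\epsilon/3$, and then (b) with $\epsilon/3$ at budget $n^{1+\epsilon/3}$. The resulting batch has at most $n^{1+\epsilon}$ points, and extending it cannot lower the value. $\square$

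## C Position Kernel

Throughout this section, $m=N(N-1)$ and $\mathsf h$ is the binary entropy function.

### C.1 Proof of Theorem 3.7

We use induction on $N$. The case $N=1$ is trivial. Let $F=\pi(1)$, and allow the constant bits $z_{iN}=1$. Given $F$, the remaining items form a permutation of $N-1$ letters. By induction,
$$2H(\pi\mid F)\le\sum_i\sum_{k\ge2}H(z_{ik}\mid F).$$
It therefore suffices to prove
$$2H(F)\le\sum_iH(z_{i1})+\sum_iI(z_{i2};F).\tag{7}$$

Put $\alpha_i=\Pr(\pi(1)=i)$ and $\beta_i=\Pr(\pi(2)=i)$, and define
$$\Psi(\alpha,\beta)=(\alpha+\beta)\,\mathsf h\Big(\frac{\alpha}{\alpha+\beta}\Big),\qquad\psi(\alpha)=-(1-\alpha)\log(1-\alpha).$$
The bit $z_{i1}$ is a function of $F$, and $z_{i1}\le z_{i2}$. Hence
$$I(z_{i2};F)\ge I(z_{i2};z_{i1})=\mathsf h(\alpha_i)-\Psi(\alpha_i,\beta_i).$$
Also $\sum_i\mathsf h(\alpha_i)=H(F)+\sum_i\psi(\alpha_i)$. So (7) follows from
$$\sum_i\Psi(\alpha_i,\beta_i)\le2\sum_i\psi(\alpha_i).\tag{8}$$

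Suppose first that every $\alpha_i\le1/2$. The left side of (8) is at most $2\log2$. Concavity gives $\psi(\alpha)\ge\alpha\log2$ on $[0,1/2]$, so (8) holds.

Otherwise, say $\alpha_1=1-t$ with $t<1/2$. Then $\beta_1\le t$. The function $\Psi$ is concave and homogeneous, hence superadditive. So the left side of (8) is at most
$$\Psi(1-t,\beta_1)+\Psi(t,1-\beta_1).$$
The derivative of this expression in $\beta_1$ is $\log(1+\frac{1-t}{\beta_1})-\log(1+\frac t{1-\beta_1})$, which is nonnegative because $t+\beta_1\le1$. The expression is therefore at most its value $2\mathsf h(t)$ at $\beta_1=t$.

Finally, $\psi$ is concave with $\psi(0)=0$, hence subadditive. So the right side of (8) is at least $2\psi(1-t)+2\psi(t)=2\mathsf h(t)$. $\square$

### C.2 How many permutations a subspace explains

For nonempty $A\subseteq S_N$, put $G_A=K(A,A)/|A|$. Reveal each of the $m$ bits $z_e$ at an independent exponential time of rate one. Let $\mathcal P_t$ be the partition of $A$ according to the bits revealed by time $t$.

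**Lemma C.1.** For $0<\theta<1$,
$$\operatorname{tr}G_A^{1+\theta}\le\mathbb E\sum_{Q\in\mathcal P_{2\tau}}(|Q|/|A|)^{1+\theta}.$$

*Proof.* Let $G\succeq0$ be indexed by $A$, and fix one bit. Write $G=G_0+G_1$, where $G_1$ contains the entries on which that bit differs. Conjugation by a diagonal sign matrix fixes $G_0$ and negates $G_1$, so $G_0\pm G_1\succeq0$.

For $s>0$ put $E=s(I+sG_0)^{-1/2}G_1(I+sG_0)^{-1/2}$. Then $\|E\|<1$, and odd powers of $E$ have trace zero. For $u\in[0,1]$,
$$\log\det(I+s(G_0+uG_1))=\log\det(I+sG_0)-\sum_{j\ge1}\frac{u^{2j}}{2j}\operatorname{tr}E^{2j}.$$
This is concave in $u^2$. Now $\operatorname{tr}G_1=0$, and for some $c_\theta>0$,
$$\lambda^{1+\theta}=c_\theta\int_0^\infty(s\lambda-\log(1+s\lambda))\,s^{-2-\theta}\,ds.$$
Therefore
$$\operatorname{tr}(G_0+uG_1)^{1+\theta}\le(1-u^2)\operatorname{tr}G_0^{1+\theta}+u^2\operatorname{tr}G^{1+\theta}.$$

Apply this with $u=e^{-\tau}$ to each bit in turn. The kernel factor of that bit is replaced by $\mathbf 1[z_e=z_e']$ with probability $1-e^{-2\tau}$, and by $1$ otherwise. The final matrix is block diagonal with constant blocks. Its nonzero eigenvalues are $|Q|/|A|$ for $Q\in\mathcal P_{2\tau}$. $\square$

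**Lemma C.2.** Let $N\ge3$, $\eta\in(0,1)$ and $\theta=\eta/\log m$. Then
$$\operatorname{tr}G_A^{1+\theta}\le e^{2\tau\theta}|A|^{-\theta(1-\eta)p}.$$

*Proof.* Put $\theta_t=\theta e^{-2(1-\eta)(2\tau-t)}$ and $\Phi(t)=\mathbb E\sum_{Q\in\mathcal P_t}|Q|^{1+\theta_t}$ for $0\le t\le2\tau$. For a cell $Q$, let $q_e$ be the fraction of $Q$ on which $z_e=1$. Differentiating gives
$$\Phi'(t)=\mathbb E\sum_Q|Q|^{1+\theta_t}\Big[\theta_t'\log|Q|-\sum_e\big(1-q_e^{1+\theta_t}-(1-q_e)^{1+\theta_t}\big)\Big].$$

If $q\ge m^{-2}$, the inequality $1-e^{-a}\ge a(1-a/2)$ gives
$$q-q^{1+\theta_t}\ge(1-\eta)\theta_t\,q\log(1/q).$$
If $q<m^{-2}$, then $q\log(1/q)\le1/m$. Apply Theorem 3.7 to the uniform law on $Q$. It shows that the sum over $e$ is at least
$$\theta_t\Big[(1-\eta)\sum_e\mathsf h(q_e)-1\Big]\ge\theta_t\big[2(1-\eta)\log|Q|-1\big].$$

Since $\theta_t'=2(1-\eta)\theta_t$, we get $\Phi'\le\theta\Phi$. Hence $\Phi(2\tau)\le e^{2\tau\theta}|A|^{1+\theta_0}$. By concavity,
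$$\theta-\theta_0=\theta(1-e^{-4\tau(1-\eta)})\ge\theta(1-\eta)p.$$
Divide by $|A|^{1+\theta}$ and apply Lemma C.1. $\square$

Now let $\dim W\le n$ and $j\ge1$, and put $A=\{\pi:\|P_W\varphi_\pi\|^2\ge e^{-j}\}$. If $A$ is nonempty, the operator $\Sigma=|A|^{-1}\sum_{\pi\in A}\varphi_\pi\varphi_\pi^\top$ has the same nonzero eigenvalues as $G_A$. Hölder's inequality gives
$$e^{-j}\le\operatorname{tr}(P_W\Sigma)\le\big(n^\theta\operatorname{tr}G_A^{1+\theta}\big)^{1/(1+\theta)}.$$
With Lemma C.2, this yields
$$\log(1+|A|)\le L_j:=\frac{\log n+2\tau+6j\eta^{-1}\log N}{(1-\eta)p}.\tag{9}$$

Let $\lambda_{\max}$ be the largest eigenvalue of $K(S_N,S_N)$. It is shown in [1] that $\lambda_{\max}\le\big(\frac{1+e^{-\tau}}{1-e^{-\tau}}\big)^N$. Since $\sum_\pi\|P_W\varphi_\pi\|^2\le n\lambda_{\max}$, we may alternatively take
$$L_j=\log(1+ne^j\lambda_{\max}).\tag{10}$$

### C.3 Upper bounds in Theorem 3.6

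**Lemma C.3.** Let $u_1,\dots,u_n$ be predictable vectors that are orthonormal or zero, and let $g_t$ be conditionally standard normal. With $L_j$ as in (9) or (10), every $j_0\ge1$ satisfies
$$\mathbb E\max_\pi\sum_tg_t\langle u_t,\varphi_\pi\rangle\le\sqrt{2L_{j_0}}+\sum_{j>j_0}\sqrt{2e^{1-j}L_j}.$$

*Proof.* Put $v_t(\pi)=\sum_{s\le t}\langle u_s,\varphi_\pi\rangle^2$, which is predictable. Let $W$ be the projection of $\operatorname{span}\{u_t\}$ to the feature space. Then $\dim W\le n$ and $v_n(\pi)\le\|P_W\varphi_\pi\|^2$.

For each $\pi$, assign step $t$ to level $j_0$ if $v_t(\pi)\ge e^{-j_0}$. Assign it to level $j>j_0$ if $e^{-j}\le v_t(\pi)<e^{1-j}$. Steps with $v_t(\pi)=0$ contribute nothing. The squared coefficients sum to at most $1$ at level $j_0$, and to at most $e^{1-j}$ at level $j>j_0$.

Fix a level $j$. Number the permutations in the order in which $v_t$ reaches $e^{-j}$, breaking ties by a fixed rule. At most $e^{L_j}-1$ permutations receive a number, and all others have level sum zero. The level sum of the $i$-th numbered permutation has predictable coefficients. Apply (G1) to these sums together with zero, and add over the levels. $\square$

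Using (9) with $\eta=1/2$ and $j_0=1$ proves Theorem 3.6(a). When $\log n\gg\log N$, let $\eta\to0$ and $j_0\to\infty$ slowly in (9). This gives the upper bound in (b). Using (10) in the same way gives the upper bound in (c).

### C.4 Lower bounds in Theorem 3.6

A ball of radius $R$ for $d$ contains at most $(m+1)^R$ permutations. So every $A\subseteq S_N$ has an $R$-separated subset of size at least $|A|/(m+1)^R$. Letting $R\to\infty$ slowly and using (G3), we obtain, for fixed $\tau$,
$$\omega(A)\ge(1-o(1))\sqrt{2\log|A|}\quad\text{whenever }\log|A|\gg\log N.\tag{11}$$
Evaluating any $n$ distinct permutations and returning the best one now proves the lower bound in (c).

**Lemma C.4.** Fix $\tau>0$ and $\eta\in(0,1)$, and let $1\ll j\ll N$. There is a subspace $W$ with
$$\log\dim W\le(1+\eta+o(1))\,p\,j\log(N/j)$$
such that $\max_{\pi\in A_j}\operatorname{dist}(\varphi_\pi,W)=o(1)$.

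*Proof.* Write $\pi[k]=\{\pi(1),\dots,\pi(k)\}$. Choose unit vectors $\phi(S)$ with $\langle\phi(S),\phi(S')\rangle=e^{-\tau|S\triangle S'|}$. Up to an isometry, $\varphi_\pi=\bigotimes_{k<N}\phi(\pi[k])$. Put $\ell_k=|\pi[k]\setminus[k]|$, so that $\sum_k\ell_k\le j$ for $\pi\in A_j$. Call the cut $k$ *active* if $\ell_k>0$.

Split the $k$-th factor into its component along $\phi([k])$ and the orthogonal component. This gives an orthogonal decomposition $\varphi_\pi=\sum_I\varphi_\pi^I$, where $I$ is the set of factors in which the orthogonal component is taken.

The numbers $\|\varphi_\pi^I\|^2$ form the law of a random set that contains each $k$ independently, with probability $1-e^{-4\tau\ell_k}\le p\ell_k$. Its size has mean and variance at most $pj$. By Chebyshev's inequality, the sets with $|I|>(1+\eta)pj$ carry mass at most $1/(\eta^2pj)=o(1)$. Let $W$ be spanned by all $\varphi_\pi^I$ with $\pi\in A_j$ and $|I|\le(1+\eta)pj$.

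Fix $I$. The vector $\varphi_\pi^I$ vanishes unless every cut in $I$ is active, and its direction is determined by $(\pi[k])_{k\in I}$. We count these tuples as follows.

1. Split $[N]$ into blocks at the inactive cuts. The permutation $\pi$ maps each block to itself.
2. Keep the blocks that contain a cut of $I$, slide them together, and mark the cuts of $I$.
3. A block with $b\ge2$ letters has $b-1$ active cuts, so at most $2j$ letters remain. Pad with fixed points to obtain a permutation of exactly $2j$ letters, with total displacement at most $2j$.

There are at most $2^{2j}\binom{4j}{2j}\le64^j$ possible displacement vectors, and at most $4^j$ markings. The marked permutation and $I$ together locate every kept block, so they determine $(\pi[k])_{k\in I}$. Hence
$$\dim W\le256^j\sum_{i\le(1+\eta)pj}\binom Ni.$$
The claim follows because $\log(N/j)\to\infty$. $\square$

We now prove the lower bound in (b). Fix a small $\eta>0$. Since $\log N\ll\log n\ll N$, we can choose $1\ll j\ll N$ with
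$$pj\log(N/j)=(1-2\eta+o(1))\log n.$$
Lemma C.4 then gives $\dim W\le n^{1-\eta/2}$ for large $N$. By Lemma B.1, $\gamma_n(A_j;\sigma)=o(n)$. By Lemma 3.2 and (11), the value of $\mathrm{LAW}(A_j)$ is at least
$$(1-w_-/w_+-o(1))\sqrt{2\log|A_j|}.$$

The ball $A_j$ contains every product of $j$ of the disjoint transpositions $(2i-1,2i)$. Thus
$$\log|A_j|\ge\log\binom{\lfloor N/2\rfloor}{j}\ge(1-2\eta-o(1))\frac{\log n}p.$$
Letting $\eta\to0$ slowly gives the stated guarantee for LAW. Letting also $w_-/w_+\to0$ gives the lower bound on $V(n)$. $\square$

## D Constant Weights

*Proof of Theorem 3.8.* Number the evaluations from $1$ to $n$. Let $\mathcal E$ be the set of steps that are not first in their round. Let $P_t$ project onto $\operatorname{span}\{u_1,\dots,u_t\}$, so that $\sigma_t^2(\pi)=1-\|P_t\varphi_\pi\|^2$.

For $t\in\mathcal E$, the point $x_t$ minimizes $\|P_{t-1}\varphi_\pi\|$ over $S_N$. Comparing with the average gives
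$$\|P_{t-1}\varphi_{x_t}\|^2\le\xi^2:=n\lambda_{\max}/N!.$$
Since $\log n\ll N$ and $\log\lambda_{\max}=O(N)$, we have $n\sqrt\xi\to0$. By the Gram–Schmidt formula, for $t\in\mathcal E$ and every $\pi$,
$$|\langle u_t,\varphi_\pi\rangle|\le\frac{K(\pi,x_t)+\xi}{\sqrt{1-\xi^2}}.$$

For $s<t$ in $\mathcal E$,
$$K(x_s,x_t)=\langle\varphi_{x_s}+\sigma e'_s,P_{t-1}\varphi_{x_t}\rangle\le\xi\sqrt{1+\sigma^2}.$$
The triangle inequality for $d$ gives $K(\pi,x_s)K(\pi,x_t)\le K(x_s,x_t)$. So, for each $\pi$, all but at most one of the numbers $K(\pi,x_t)$ with $t\in\mathcal E$ are $O(\sqrt\xi)$. Consequently
$$\sum_{t\in\mathcal E}|\langle u_t,\varphi_\pi\rangle|\le1+o(1),$$
uniformly in $\pi$ and in the history.

The steps in $\mathcal E$ therefore contribute at most
$$(1+o(1))\,\mathbb E\max_t|g_t|\le(1+o(1))\sqrt{2\log(2n)}$$
to $\mathbb E\max_\pi\mu_n(\pi)$. Lemma C.3, applied to the other $T$ steps, bounds their contribution by $O(\sqrt{\log(TN)})=o(\sqrt{\log n})$. Adding the two bounds proves the theorem. $\square$
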